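# An Extremal Proof of the Consensus Theorem for Strongly-Connected Influence Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvim, Amorim, Knight, Quintero and Valencia proved that, in their model of belief evolution, the agents of a finite strongly-connected influence graph converge to a common belief. This holds for every initial configuration under the regular update, and under confirmation bias provided that some initial belief lies strictly between 0 and 1. We prove both statements with one short argument. In the closure of the trajectory we choose a configuration of least width and, subject to that, with the fewest extreme agents. A single application of the update shows that it is a consensus. The proof needs no estimates, no matrix products and no preliminary phase for agents who ignore each other. It gives no rate of convergence.

## 1 Introduction

Members of a social network revise their opinions by listening to one another. They may trust some sources more than others (*authority bias*), and they may discount views far from their own (*confirmation bias*). A basic question is whether a society with these biases still comes to agree.

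Alvim et al. [1] study this question in a model where beliefs are numbers in $[0,1]$, updated along a weighted directed graph. Their main result is that strong connectivity forces consensus [1, Th. 3]. The same holds under confirmation bias, unless all initial beliefs are 0 or 1 [1, Th. 6].

The proofs known to us have to overcome two obstacles. The first is that the gap between the largest and smallest belief need not shrink in one step, so they follow the dynamics over several steps. The second is that, under confirmation bias, agents with beliefs 0 and 1 ignore each other. This case is either excluded by hypothesis or removed by a separate argument. We show that one extremal choice deals with both obstacles.

*Main Contributions.*

1. We give a single proof of Theorems 3 and 6 of [1], under their original hypotheses (Th. 1). It consists of one observation about weighted averages and one application of the extreme value theorem.
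2. We check that the same proof applies to the later versions of the model [2, 3], and to the continuous receptive-resistant biases of [4], on strongly-connected graphs. Under the bias of [2, 3], some initial belief must again lie in $(0,1)$.

Section 2 compares the argument with earlier ones. Section 3 recalls the model, and Section 4 gives two examples that motivate the proof. Section 5 contains the proof and its consequences, and Section 6 treats the other models.

## 2 Related Work

The theorem is not new, and neither are the tools we use. Our contribution is the shorter argument.

**Estimates along paths.** The proof in [1] propagates an upper bound on beliefs along influence paths, pads the paths to length $n-1$, where $n$ is the number of agents, and iterates the resulting decrease of the maximum. For confirmation bias it repeats this with a lower bound on the bias factor. A further induction handles initial configurations containing both 0 and 1. The later version [2] keeps this plan.

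**Stochastic matrices.** The regular update is an instance of DeGroot's model [6]. The standard proof shows that a product of $n-1$ update matrices has entries bounded away from zero, and deduces that such a product contracts the range of beliefs; see [5] for time-varying weights. One can instead argue by induction on the sorted beliefs, as in [15]. Both methods rely on lower bounds for the weights, and under confirmation bias a weight is zero when its edge joins beliefs 0 and 1. Paz et al. [14] recently treated confirmation bias by matrix products, and they note that the bias considered here is not covered.

**Compactness.** Limit-point arguments in the style of LaSalle's invariance principle [9] have been applied to averaging by Moreau [11], Krause [8], and Lorenz and Lorenz [10]. Mueller-Frank [12] and Pasteczka [13] prove related theorems for continuous strict averaging on networks.

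The closest proof is that of Alvim, Gaspar da Silva, Knight and Valencia [4, Sec. 3.3]. They show that, away from consensus, the number of agents at the current maximum decreases, and deduce that the maximum eventually drops. They then extract a limit point of the trajectory and show that all its iterates have the same maximum and minimum. We owe to this line of work both the use of compactness and the idea of counting extreme agents. The hypotheses of [4] require every disagreement along an edge to have an effect, which excludes the bias of [1].

We make two changes. First, the count of extreme agents becomes a tie-breaker in the choice of the point, a familiar device in extremal arguments. This removes the iteration. Second, we choose from the closure of the whole trajectory and count agents at both ends. The initial configuration is then a competitor, and comparing with it settles the 0–1 case in one sentence.

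| Proof | Steps of the update examined | Quantitative bounds | An edge joining beliefs 0 and 1, under the bias of [1] |
|---|---|---|---|
| Paths [1, 2] | $n-1$ | yes | separate induction |
| Matrix products [5, 6] | $n-1$ | yes | needs a separate argument |
| Limit point [4] | until the maximum drops | no | not covered |
| This paper | one | no | same argument |

## 3 Background: The Model

We recall the definitions of [1].

### 3.1 Static elements of the model

The set of *agents* is $\mathcal A=\{0,\dots,n-1\}$, with $n\ge1$. A *belief configuration* is a vector $x\in[0,1]^{\mathcal A}$. Following [2], we call $x$ *radical* if every $x_i$ is 0 or 1.

**Definition 1 (Width and Extreme Agents).** The *width* of $x$ is $\max x-\min x$. An agent $i$ is *extreme* in $x$ if $x_i\in\{\min x,\max x\}$. We write $E(x)$ for the set of these agents.

### 3.2 Dynamic elements of the model

An *influence graph* is a map $\mathcal I:\mathcal A\times\mathcal A\to[0,1]$. If $\mathcal I_{j,i}>0$, we write $j\to i$ and call $j$ an *influencer* of $i$. The graph is *strongly connected* if a directed path leads from each agent to each other agent. In that case, a nonempty set of agents that contains all influencers of its members is the whole of $\mathcal A$.

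**Definition 2 (Update Functions).** From an initial configuration $B^0$, beliefs evolve by $B^{t+1}=\mu(B^t)$, where

$$\mu(x)_i=x_i+\frac1n\sum_{j\in\mathcal A}f_{i,j}(x)\,\mathcal I_{j,i}\,(x_j-x_i).\tag{1}$$

The *regular update* has $f_{i,j}(x)=1$. The *confirmation-bias update* has $f_{i,j}(x)=1-|x_j-x_i|$.

Both maps $\mu$ are continuous.

## 4 Motivating Examples

Both examples use the cycle $0\to1\to2\to3\to0$, with influence $1/2$ on each edge.

*Example 1 (The width can stall).* The regular update sends $(0,0,1,1)$ to $(\tfrac18,0,\tfrac78,1)$. The width is unchanged, but the number of extreme agents falls from four to two.

*Example 2 (Both ends must be counted).* The confirmation-bias update sends $(\tfrac12,0,0,1)$ to $(\tfrac{17}{32},\tfrac1{32},0,1)$. The width is unchanged, and the maximal agent does not move, since she ignores her only influencer. Still, the number of extreme agents falls from three to two.

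These examples suggest ranking configurations by width first and by number of extreme agents second.

## 5 Consensus under Strongly-Connected Influence

### 5.1 The Consensus Theorem

We need one fact about a single update. It holds for every influence graph and for both update functions.

**Lemma 1 (Maximum Principle).** *Let $x$ be a configuration and $i$ an agent.*

*(a) $\min x\le\mu(x)_i\le\max x$.*

*(b) If $\mu(x)_i\in\{\min x,\max x\}$, then $x_i=\mu(x)_i$, and every influencer $j$ of $i$ satisfies*

$$x_j=x_i,\quad\text{or}\quad \mu\text{ is the confirmation-bias update and }\{x_i,x_j\}=\{0,1\}.\tag{$*$}$$

*Proof.* By (1), $\mu(x)_i$ is a weighted average of the beliefs in $x$. Each $j\ne i$ has weight $f_{i,j}(x)\mathcal I_{j,i}/n\in[0,1/n]$, so $i$ has weight at least $1/n$. This gives (a).

The average equals $\min x$ or $\max x$ only if every belief of positive weight equals it. Agent $i$ has positive weight. So does each influencer $j$, unless $f_{i,j}(x)=0$, which is the second alternative in $(*)$. ∎

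**Theorem 1 (Belief Consensus).** *Let $\mathcal I$ be strongly connected. Suppose that $\mu$ is the regular update, or that $\mu$ is the confirmation-bias update and $B^0$ is not radical. Then there is $v\in[0,1]$ such that $\lim_{t\to\infty}B^t_i=v$ for every agent $i$.*

*Proof.* Let $X$ be the closure of $\{B^0,B^1,\dots\}$. It is compact, and $\mu(X)\subseteq X$ by continuity. The width is continuous, so it attains a minimum on $X$. **Among the configurations of least width in $X$, choose one, $x$, with the fewest extreme agents.**

By Lem. 1(a) and the minimality of the width, $\mu(x)$ has the same minimum and maximum as $x$. Then Lem. 1(b) gives $E(\mu(x))\subseteq E(x)$, and the choice of $x$ forces equality. Hence Lem. 1(b) applies to every $i\in E(x)$, and each influencer $j$ of such an $i$ satisfies $(*)$. In either alternative $j$ is extreme too. By strong connectivity, all agents are extreme, and so $(*)$ holds on every edge.

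The second alternative of $(*)$ cannot occur. It would give $x$ width 1 and $n$ extreme agents, whereas $B^0\in X$, not being radical, has either smaller width, or width 1 and fewer extreme agents. So $x_j=x_i$ on every edge, and $x$ has width 0.

Since $x\in X$, the intervals $[\min B^t,\max B^t]$ have arbitrarily small lengths. They are nested by Lem. 1(a), so they shrink to a point $v$. ∎

*Remark 1 (Radical Configurations).* Under confirmation bias, every term of the sum in (1) vanishes at a radical configuration, because $|x_j-x_i|\in\{0,1\}$. So a radical $B^0$ never changes. This is the remaining clause of [1, Th. 6], and the proof of Theorems 3 and 6 of [1] is complete.

### 5.2 Balanced Influence

For completeness we derive the consequences drawn in [1], starting with the value of the limit. The graph $\mathcal I$ is *balanced* if $\sum_j\mathcal I_{i,j}=\sum_j\mathcal I_{j,i}$ for every $i$. It is *weakly connected* if it is connected when directions are ignored.

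**Corollary 1 (Consensus Value [1, Th. 5]).** *If $\mathcal I$ is balanced and weakly connected, then under the regular update every belief converges to $\frac1n\sum_jB^0_j$.*

*Proof.* Fix an agent $k$, and let $S$ consist of $k$ and all agents with a path to $k$. No edge enters $S$. Summing the balance equations over $S$ shows that no edge leaves it, so $S=\mathcal A$ by weak connectivity. Thus $\mathcal I$ is strongly connected and Th. 1 applies. The limit is the initial average, because

$$\sum_i\mu(x)_i-\sum_ix_i=\frac1n\sum_ix_i\Big(\sum_j\mathcal I_{i,j}-\sum_j\mathcal I_{j,i}\Big)=0.\qquad∎$$

### 5.3 Polarization

Partition $[0,1]$ into finitely many intervals, called *bins*, with midpoints $y_k$. Let $\pi_k$ be the fraction of agents whose belief in $x$ lies in bin $k$. For constants $K,\alpha>0$, the Esteban–Ray polarization [7] of $x$ is

$$\rho(x)=K\sum_{k,l}\pi_k^{1+\alpha}\pi_l\,|y_k-y_l|.$$

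A *borderline point* is an endpoint of a bin other than 0 and 1.

**Corollary 2 (Vanishing Polarization).** *Under the hypotheses of Th. 1, if the limit $v$ is not a borderline point, then $\rho(B^t)=0$ for all large $t$.*

*Proof.* Eventually all beliefs lie in the bin containing $v$, and then every term of the sum is zero. ∎

The abstract of [1] omits the restriction on $v$. Its authors added it in [2, Lem. 1], and it cannot be dropped.

*Example 3 (A borderline limit).* Take two agents with $\mathcal I_{0,1}=\mathcal I_{1,0}=1/2$, the regular update, and $B^0=(0.3,0.5)$. Then

$$B^t=(0.4-0.1\cdot2^{-t},\ 0.4+0.1\cdot2^{-t}).$$

With five equal bins the agents stay in different bins forever, so $\rho(B^t)$ is a positive constant.

## 6 Other Forms of Confirmation Bias

The proofs of Lem. 1 and Th. 1 use only three properties of the update:

1. The map $\mu$ is continuous.
2. Each $\mu(x)_i$ is a weighted average of the beliefs in $x$, with positive weight on $x_i$.
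3. Each influencer $j$ of $i$ has positive weight, except possibly when $\{x_i,x_j\}=\{0,1\}$.

On a strongly-connected graph, any such update therefore reaches consensus from every non-radical $B^0$. If the exception in the third property never occurs, it does so from every $B^0$. The weights themselves need not be continuous.

**Averaging over neighbors.** In [2, 3], every agent is her own influencer, and the factor $1/n$ in (1) is replaced by $1/d_i$, where $d_i$ is the number of influencers of $i$. The weight on $x_i$ is at least $1/d_i$, and the three properties hold. This gives [2, Th. 3].

**Receptive-resistant biases.** In [4], the update is

$$\mu(x)_i=x_i+\sum_{j\to i}c_{j,i}\,\beta_{i,j}(x_j-x_i).$$

Here $c_{j,i}>0$ and $\sum_{j\to i}c_{j,i}=1$. Each $\beta_{i,j}$ is continuous, with $\beta_{i,j}(0)=0$ and $0<\beta_{i,j}(z)/z<1$ for $z\neq0$. Give each influencer $j\ne i$ the weight $c_{j,i}\beta_{i,j}(z)/z$, where $z=x_j-x_i$ and the ratio is read as $1/2$ at $z=0$. These weights are positive and sum to less than 1, so the three properties hold with no exception. This gives [4, Th. 1].

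## 7 Conclusions

We proved the consensus theorem of [1] for strongly-connected graphs, for the regular update and for confirmation bias with a non-radical start, by updating one well-chosen configuration once. Minimality keeps its extreme agents in place, and strong connectivity then makes it a consensus.

The argument relies on a fixed continuous update and says nothing about speed. Theorems 3 and 6 of [1] assert no rate either. For convergence times, or for graphs that change over time, the quantitative methods of [5, 14] remain the appropriate tools.
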